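# Sensitivity Analysis of Smooth Monotone Regression Functionals: With Two or More Continuous Predictors, Equivariance and Bounded Influence Leave Only Weighted $L_1$ Regression and Grouping Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression method is called monotone if no change in the responses makes the fit move in the opposite direction at every place where a change was made. We study monotone regression functionals for a model with an intercept and at least two predictors, which have a fixed positive continuous density on a bounded domain. The functionals are assumed to be smooth: twice differentiable in the sense of von Mises, with kernels continuous in the predictors and an influence function with nonsingular covariance. Apart from a degenerate class of grouping methods, every such functional that is regression equivariant is a convex M-functional. If it is also scale equivariant, it is a weighted, possibly asymmetric, $L_q$ regression, and if its influence function is bounded, then $q=1$. Hence, within this class, the known instability of $L_1$ regression under perturbations to responses and predictors cannot be removed without losing bounded influence. For a uniform design on a ball and $p$ parameters, a monotone grouping method has a linear combination of the coefficients that is influenced by at most a fraction $p^{-p/6+o(p)}$ of the design.

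**Key words:** sensitivity analysis, $L_1$ regression, monotonicity, equivariance, influence function, M-estimation, stability.

**AMS subject classifications:** 62J05, 62F35, 90C31

## 1. Introduction

Suppose that a plane $x^T\beta$ is to be fitted to a response $y$, where $x=(1,u^T)^T$, the vector $u\in\mathbb R^d$ contains the predictors, and $\beta$ has $p=d+1$ components. One would like the estimate to be equivariant, to resist gross errors in $y$, and to react sensibly to small changes in the data.

Shi and Lukas (2005) analysed how $L_1$ regression, with or without linear constraints, reacts to such changes. A response can be moved any distance on its own side of the fitted plane without affecting the estimate. A unique estimate is also stable under small perturbations, but not uniformly so. A perturbation to a response is greatly amplified when the interpolated design points are nearly collinear, and a perturbation to a predictor can cause a jump when the estimate is nearly non-unique. The second effect was also studied by Ellis (1998). It is natural to ask whether some other method has the virtues of $L_1$ regression without these defects.

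In the location problem ($d=0$) there is a wide choice. Bickel and Lehmann (1975) required a measure of location to be equivariant and monotone, meaning that raising observations never lowers the estimate. The median, trimmed means and the Hodges–Lehmann estimate all qualify and have bounded influence. A much stronger condition, 50% breakdown, is used by Bassett (1991) to single out the median. Robust location estimates have been extended to regression in many ways (see Jaeckel (1972), Huber (1973) and Koenker and Bassett (1978)).

In regression, raising one response usually lowers some of the fitted values, so monotonicity needs a weaker form. Suppose that a non-zero change $\Delta y$ in the responses changes the estimate by $\Delta\beta$. We call this a *reversal* if
$$\Delta y_i\; x_i^T\Delta\beta<0\quad\text{for every } i \text{ with } \Delta y_i\ne0, \tag{1.1}$$
so that the fit falls wherever a response was raised and rises wherever one was lowered. A method is *monotone* if it has no reversals. For $d=0$ this is the condition of Bickel and Lehmann. It holds for least squares and for every uniquely defined convex M-estimate.

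In this paper we show that for $d\ge2$ this mild condition is very restrictive. We work with functionals, i.e. large sample limits of estimators, for a fixed continuous design on a bounded domain, and we assume the smoothness described in Definition 2.2. We set aside functionals of *grouping type*, for which the direction in which an observation pulls the estimate is locally constant in $u$. The main result is that every other monotone, regression and scale equivariant functional solves
$$\text{minimize}\quad \mathrm E\left[w_+(u)\,(y-x^T\beta)_+^q+w_-(u)\,(y-x^T\beta)_-^q\right] \tag{1.2}$$
for some $q\ge1$ and some weights $w_\pm\ge0$ that do not depend on the responses. No objective function or estimating equation is assumed. Bounded influence then forces $q=1$. Thus, in this class, there is no regression analogue of the trimmed mean, and every functional with bounded influence has both of the instabilities described above.

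The closest earlier results concern location. Bickel and Lehmann (1975) obtained power losses from scale equivariance for functionals already assumed to be of M type, and our last step is of the same kind. Weber (2006) derived estimating equations from an assumption of convex level sets, whereas here the flatness of the level sets is a conclusion. In regression, Chen et al. (2018) studied estimators that no group of respondents can manipulate. Their two families, weighted $L_1$ regression and resistant hyperplanes, resemble the two alternatives found here. Our result is also similar in spirit to the theorem of Roberts (1979) on choice rules.

Two of our tools are familiar. The link between sign reversal and determinants comes from the theory of P-matrices (see Gale and Nikaidô (1965)). Theorem 3.1 rests on a local form of the fundamental theorem of projective geometry, and a related planar rigidity theorem is due to Goaoc et al. (2018). The main new step is the second order argument in Section 4.

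In Section 2 we give the definitions. In Section 3 we find the form of the influence function at a single distribution (Theorem 3.1). In Section 4 we show that the score function cannot adapt to the data, so that the functional is a convex M-functional (Theorem 4.1). In Section 5 we derive (1.2) (Theorem 5.1) and the consequences for perturbations to responses and predictors (Theorem 5.2). In Section 6 we show, for a uniform design on a ball, that monotone grouping functionals are extremely wasteful when $p$ is large. The examples in Section 7 show the roles of the assumptions. Constraints on $\beta$ are not considered.

## 2. Functional framework

Except in Example 7.2, we take $d\ge2$. Let $U\subset\mathbb R^d$ be bounded, open and connected, and let $u$ have a fixed distribution $\mu$ with a positive continuous density $\rho$ on $U$. We write $x$ and $x_j$ for the vectors corresponding to $u$ and $u_j$.

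Let $\mathcal V$ be the space of functions $h(u,y)$ on $\bar U\times\mathbb R$ for which $y^j\partial_y^kh$ is continuous and bounded for all $j,k\ge0$. Define
$$\mathcal P=\Big\{f\in\mathcal V: f>0,\ \int f\,dy\equiv1\Big\},\qquad \mathcal V_0=\Big\{h\in\mathcal V:\int h\,dy\equiv0\Big\},$$
and let $\mathcal V_f$ be the set of $h\in\mathcal V_0$ with $h/f$ bounded. Each $f\in\mathcal P$ is a conditional density of $y$ given $u$, and its distribution function is denoted by $F$. A *polytope* is the convex hull of finitely many members of $\mathcal P$.

We call $h=-\gamma'(y)$ an *upward direction* if $\gamma\ge0$ is infinitely differentiable with compact support. Such an $h$ lies in every $\mathcal V_f$, and adding a small positive multiple of it to $f$ makes $y$ stochastically larger.

A *functional* is a map $T:\mathcal P\to\mathbb R^p$. It is *regression equivariant* if replacing $y$ by $y+x^Tb$ adds $b$ to $T$. It is *scale equivariant* if replacing $y$ by $cy$, $c>0$, multiplies $T$ by $c$.

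**Definition 2.1** Let $f\neq\tilde f$ and $\Delta=T(\tilde f)-T(f)$. The pair is a *reversal* if, for some $c>0$,
$$x^T\Delta\le-c\ \text{ wherever } \tilde F<F,\qquad x^T\Delta\ge c\ \text{ wherever }\tilde F>F.$$
The functional is *monotone* if it has no reversal.

**Lemma 2.1** *Suppose that estimators $\hat\beta_n$ converge in probability to $T(f)$ under independent sampling from each $f\in\mathcal P$. If they have no reversals in the sense of (1.1), then $T$ is monotone.*

**Proof** Given a reversal of $T$, generate samples from $f$ and $\tilde f$ with the same predictors and the same conditional quantile levels. Then $\tilde y_i>y_i$ implies $x_i^T\Delta\le-c$, and $\tilde y_i<y_i$ implies $x_i^T\Delta\ge c$. With probability tending to 1 the samples differ and, since $U$ is bounded, (1.1) holds. ∎

**Definition 2.2** The functional $T$ is *smooth* if the following conditions hold.

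(1) For each $f\in\mathcal P$ there is a Borel *influence function* $\phi_f(u,y)\in\mathbb R^p$, bounded by a polynomial in $|y|$, with $\int\phi_ff\,dy\equiv0$ and nonsingular covariance matrix. Writing $z_f(u,h)=\int\phi_f(u,y)h(u,y)\,dy$, we have
$$\frac{d}{dt}T(f+tk)\Big|_{t=0}=\int z_f(u,k)\,d\mu(u),\qquad k\in\mathcal V_f. \tag{2.1A}$$

(2) For $h,k\in\mathcal V_0$ there is a kernel $\Phi_f(u,h;u',k)\in\mathbb R^p$ such that, if $k\in\mathcal V_f$ and $\chi\in C(\bar U)$, then
$$\frac{d}{dt}z_{f+t\chi k}(u,h)\Big|_{t=0}=\int\Phi_f(u,h;u',k)\chi(u')\,d\mu(u'). \tag{2.1B}$$

(3) For fixed $h$ and $k$, the quantities $T$, $z$ and $\Phi$ are jointly continuous in $u,u'\in\bar U$ and $f$, as $f$ ranges over any polytope.

These are the first two derivatives of von Mises (1947); see also Hampel et al. (1986). They are written in weak form in $y$, so $\phi_f$ may have jumps. Identities involving $\phi_f$ are understood for almost all $y$.

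By nonsingularity, the vectors $z_f(u,h)$ with $u\in U$ and $h$ upward span $\mathbb R^p$. Equality of the mixed partial derivatives of $T(f+s\chi h+t\chi'k)$, for all $\chi$ and $\chi'$, gives
$$\Phi_f(u,h;u',k)=\Phi_f(u',k;u,h),\qquad h,k\in\mathcal V_f. \tag{2.2}$$

**Definition 2.3** Let $E_f$ be the open set of $u\in U$ at which $\phi_f(u,\cdot)$ is not zero. We say that $T$ is of *grouping type at $f$* if every point of $E_f$ has a neighbourhood on which all the vectors $z_f(u,h)$ lie on one line through the origin.

The name refers to the method of Wald (1940); see Example 7.4. If every predictor value has some influence, i.e. $E_f=U$, then $T$ is not of grouping type at $f$. This follows from connectedness and nonsingularity.

**Proposition 2.1** *Let $q\ge1$, let $w_\pm\ge0$ be continuous on $\bar U$, and suppose that (1.2) has a unique solution $T(f)$ for every $f\in\mathcal P$. Then $T$ is smooth, monotone, regression and scale equivariant, and nowhere of grouping type. Its influence function is bounded if and only if $q=1$.*

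**Proof** Equivariance is clear. Put $\psi(u,r)=w_+r_+^{q-1}-w_-r_-^{q-1}$, where the powers are indicators if $q=1$, and put $m_f(u,t)=\int\psi(u,r)f(u,r+t)\,dr$. Then $T(f)$ is the solution of
$$G(f,b)\equiv\int x\,m_f(u,x^Tb)\,d\mu=0. \tag{2.3}$$
The function $G$ is linear in $f$ and infinitely differentiable in $b$. Also $\partial_tm_f\le0$, with strict inequality where $w_++w_->0$. So $H_f=-\partial_bG(f,T(f))$ is positive definite.

The implicit function theorem gives (2.1A), where $\phi_f$ is the centred version of $H_f^{-1}x\,\psi(u,y-x^TT(f))$. This proves the statements about grouping and boundedness. Now $z_f(u,h)$ depends on $f$ only through $T(f)$ and $H_f$, and it does so smoothly. The derivatives of these two quantities in the direction $\chi k$ are integrals of $\chi$ against continuous functions. This gives (2.1B) and the required continuity.

For a reversal we would have $\Delta\ne0$ and
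$$x^T\Delta\,\big[m_{\tilde f}(u,x^TT(\tilde f))-m_f(u,x^TT(f))\big]\le0,$$
with strict inequality on a non-empty open set. But the integral of the left side is zero by (2.3). ∎

## 3. First order perturbations to the responses

In this section $T$ is smooth and monotone, $f$ is fixed, and the subscript $f$ is omitted. We first perturb the responses near $p$ design points.

**Lemma 3.1** *Let $z_j=z(u_j,h_j)$, where $u_j\in U$ and $h_j$ is upward.*

(1) *If $z_1,\dots,z_p$ are linearly independent, then $\det[x_1,\dots,x_p]\,\det[z_1,\dots,z_p]>0$.*

(2) *If $z_1,\dots,z_k$ are linearly independent, then so are $x_1,\dots,x_k$.*

(3) *There is a continuous unit vector field $\zeta$ on $E$ such that $\phi(u,y)$ is $\zeta(u)$ times a nondecreasing function of $y$. The values of $\zeta$ span $\mathbb R^p$, and (1) and (2) hold with $\zeta(u_j)$ in place of $z_j$.*

**Proof** (1) Suppose that the product is negative. Then the points $u_j$ are distinct, and the matrix $(x_i^Tz_j)$ has a negative real eigenvalue. Let $\theta$ be a corresponding real eigenvector and put $b=\sum\theta_jz_j$. Then $\theta_jx_j^Tb<0$ whenever $\theta_j\ne0$.

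Choose continuous $\chi_j\ge0$ with $\int\chi_j\,d\mu=1$, supported in small disjoint balls about the $u_j$. Let $\tilde f=f+t\sum\theta_j\chi_jh_j$. By (2.1A), $(T(\tilde f)-T(f))/t$ is as close to $b$ as we wish if first the balls and then $t>0$ are taken small. This gives a reversal, so the product is nonnegative.

If the first determinant were zero and the second non-zero, a small movement of the $u_j$ would make the product negative. This proves (1).

(2) Extend $z_1,\dots,z_k$ to a basis by vectors of the same kind, and apply (1).

(3) By (2), two non-zero vectors $z(u,h)$ and $z(u,h')$, with $h$ and $h'$ upward, are parallel. They cannot be opposite, as is seen from (1) by completing each to a basis with the same $p-1$ vectors. Let $\zeta(u)$ be their common direction. Then $\zeta^T\phi(u,\cdot)$ has a nonnegative distributional derivative. The components of $\phi(u,\cdot)$ orthogonal to $\zeta$ have zero derivative, so they vanish by centring. ∎

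Thus $\zeta$ takes collinear points to linearly dependent vectors. When $d\ge2$ this leaves only two possibilities.

**Theorem 3.1** *Let $T$ be smooth and monotone. Either $T$ is of grouping type at $f$, or*
$$\phi_f(u,y)=\psi(u,y)\,Ax,\qquad u\in U, \tag{3.1}$$
*where $A$ is a nonsingular matrix and $\psi$ is real and nondecreasing in $y$.*

**Proof** (i) We first show that on any ball $B\subset E$, either $\zeta$ is constant or its values span $\mathbb R^p$. Suppose that $\zeta(B)$ lies in a proper subspace $W$. There is a ball $B'\subset E$ on which $\zeta\notin W$. If $u,u'\in B$ are collinear with a point of $B'$, then Lemma 3.1(2) gives $\zeta(u)=\pm\zeta(u')$. By continuity, $\zeta$ is constant on each chord of $B$ whose line meets $B'$. At each point these chords fill an open set of directions, and the resulting cones at nearby points overlap in $B$. Hence $\zeta$ is constant on $B$.

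(ii) Suppose that $T$ is not of grouping type, so that $\zeta$ is non-constant on some ball $B\subset E$. Choose $u_1,\dots,u_p\in E$ with independent $\zeta(u_j)$, and write
$$x=\sum\xi_j(u)\,x_j,\qquad \zeta(u)=\sum\eta_j(u)\,\zeta(u_j).$$
Take a value of $\zeta$ on $B$ with as many non-zero coordinates $\eta_j$ as possible. Its level set is closed in $B$ and is not all of $B$, so it contains a point $u^*$ at which $\zeta$ is not locally constant. By maximality, the set of non-zero coordinates is fixed near $u^*$. By (i), it contains all $p$ coordinates. By Lemma 3.1(2), the $\xi_j$ are also non-zero near $u^*$.

(iii) Near $u^*$ put $s_j=\log|\xi_j/\xi_p|$ and $g_j=\log|\eta_j/\eta_p|$. Then $s_1,\dots,s_d$ are local coordinates, and $s_p=g_p=0$. If $s_j-s_k$ has the same value at $u$ and $u'$, then $x$, $x'$ and the $x_l$ with $l\ne j,k$ are dependent. By Lemma 3.1(2), $g_j-g_k$ also has the same value at the two points.

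Taking $k=p$ gives $g_j=G_j(s_j)$ for continuous functions $G_j$. Taking $j,k\le d$ then gives, on a small cube and for small $t$,
$$G_j(s_j+t)-G_j(s_j)=G_k(s_k+t)-G_k(s_k).$$
Since $d\ge2$, this common value depends only on $t$. It is continuous and locally additive, so it equals $\kappa t$ for some $\kappa$. Therefore $(\eta_j)$ is proportional to $(c_j|\xi_j|^\kappa)$, with constants $c_j\ne0$. Also $\kappa\ne0$, by the choice of $u^*$.

On a line $\xi+tv$, Lemma 3.1(2) gives $\det\big[\,|\xi_j+t_iv_j|^\kappa\big]_{i,j=1}^3=0$ for all small $t_i$. Applying $\partial_{t_2}\partial_{t_3}^2$ at zero, and writing $a_j=v_j/\xi_j$, we obtain
$$\kappa^2(\kappa-1)(a_1-a_2)(a_1-a_3)(a_2-a_3)=0.$$
The only restriction on $v$ is $\sum v_j=0$, so the $a_j$ can be made distinct. Hence $\kappa=1$. So $\zeta(u)$ is parallel to $Ax$ on a ball $B_0$, for some nonsingular $A$.

(iv) Through any $u\in E$ there are two distinct lines meeting $B_0$. By Lemma 3.1(2), $A^{-1}\zeta(u)$ lies in the two-dimensional subspace belonging to each line. Hence $\zeta(u)=c(u)Ax$ with $c(u)\ne0$. By Lemma 3.1(1), $c(u_1)\cdots c(u_p)\det A>0$ for all affinely independent points of $E$. So $c$ has constant sign, which we absorb in $A$. Setting $\psi=0$ outside $E$ gives (3.1). ∎

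**Remark 3.1** If (3.1) holds at $f$, then it holds at all nearby members of any polytope containing $f$. Indeed, for some upward $h_0$, the vector $z_f(u,h_0)$ is non-zero on a closed ball and changes direction there. Both properties persist by continuity, and they exclude grouping type.

## 4. Second order perturbations to the responses

Formula (3.1) is the influence function of a convex M-estimate, but so far $\psi$ may depend on $f$, for example through an estimate of scale. We now show that a perturbation which leaves $T$ fixed can change only the matrix $A$.

**Lemma 4.1** *Let $T$ be smooth, monotone and not of grouping type at $f$. Suppose that $v\in\mathcal V_f$ and $\int z_f(u,v)\,d\mu=0$. Then there is a matrix $M$ such that*
$$\frac d{dt}z_{f+tv}(u,h)\Big|_{t=0}=Mz_f(u,h)\qquad\text{for all }u\in U,\ h\in\mathcal V_f. \tag{4.1}$$

**Proof** Write $\omega=(u,h)\in U\times\mathcal V_f$ and omit the subscript $f$. We use monotonicity only through the form (3.1) at $f$ and nearby densities. So we may multiply $T$ by $A^{-1}$ and assume that $z(\omega)=w(\omega)x$, with $w$ real. Let $\mathcal M$ be the finite dimensional space of functions $\omega\mapsto Mz(\omega)$. Fix a ball $B\subset U$ and an upward $h_0$ with $w(u,h_0)\neq0$ on $B$.

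(i) We claim that for each $\omega'=(u',k)$ there is a matrix $N(\omega')$ with
$$\Phi(\omega;\omega')-N(\omega')z(\omega)\in\mathbb Rx\qquad\text{for all }\omega. \tag{4.2}$$
Along $f+t\chi k$ we have $z_t(\omega)=w_t(\omega)A_tx$ for small $t$, by Remark 3.1. Choose $\omega_j=(u_j,h_0)$, $j=0,\dots,p$, with $u_j\in B$ and any $p$ of the $x_j$ independent. The conditions $A_tx_j\in\mathbb Rz_t(\omega_j)$ determine $A_t$ up to a scalar, which we fix by $A_tx_0=z_t(\omega_0)/w(\omega_0)$. Then $A_0=I$, and $A_t$ is a rational function of the $z_t(\omega_j)$. So $A_t$ and $w_t$ are differentiable, and (2.1B) gives
$$\int\Phi(\omega;u'',k)\chi(u'')\,d\mu(u'')-\dot A_0z(\omega)\in\mathbb Rx.$$
Now let $\chi\,d\mu$ tend to the point mass at $u'$. The functions $\omega\mapsto(Nz(\omega))\wedge x$ form a finite dimensional space, which is closed under pointwise limits. This proves (4.2).

(ii) Next we show that, for finite sums,
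$$\sum c_jz(\omega_j)=0\quad\Longrightarrow\quad D\equiv\sum c_j\Phi(\,\cdot\,;\omega_j)\in\mathcal M. \tag{4.3}$$
Assume first that all the $u_j$ lie on one line meeting $B$. Since $p\ge3$, there is $\ell\ne0$ with $\ell^Tx=0$ on this line. By the symmetry (2.2) and by (4.2),
$$D(\omega)=\sum c_j\Phi(\omega_j;\omega)\in N(\omega)\sum c_jz(\omega_j)+\operatorname{span}\{x_j\},$$
so $\ell^TD(\omega)=0$. On the other hand, (4.2) gives $D(\omega)=Nz(\omega)+\lambda(\omega)x$, with $N=\sum c_jN(\omega_j)$ and $\lambda$ real. Therefore
$$w(\omega)\,\ell^TNx+\lambda(\omega)\,\ell^Tx=0. \tag{4.4}$$
Take $\omega=(u,h_0)$ with $u\in B$ and $\ell^Tx=0$. These vectors $x$ span $\ell^\perp$, so (4.4) shows that $\ell^TN=c\,\ell^T$ for some $c$. Then (4.4) gives $\lambda=-cw$ wherever $\ell^Tx\ne0$. Hence $D=(N-cI)z$ there, and everywhere by continuity in $u$.

Every relation $\sum c_jz(\omega_j)=0$ is a sum of relations of this special kind. To see this, first replace each $z(\omega_j)$ by a combination of $z(u',h_0)$ and $z(u'',h_0)$, where $u',u''\in B$ are distinct and collinear with $u_j$. This leaves a relation $\sum a_ix_i=0$ among points of $B$, in which $\sum a_i=0$. Two points with coefficients of the same sign can be replaced by their weighted mean, again by a special relation. Repeating this leaves at most two points, with opposite coefficients, and they must coincide. This proves (4.3).

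(iii) Fix a basis $z(\omega_1),\dots,z(\omega_p)$ and write $z(u',v)=\sum a_j(u')z(\omega_j)$. The assumption on $v$ gives $\int a_j\,d\mu=0$. By (4.3),
$$\Phi(\,\cdot\,;u',v)-\sum a_j(u')\Phi(\,\cdot\,;\omega_j)\in\mathcal M\qquad\text{for every }u'\in U.$$
Integrating over $u'$, and using (2.1B) with $\chi=1$, we obtain (4.1). ∎

The next result shows that the tangent plane to a level set of $T$ lies in that level set.

**Lemma 4.2** *Let $T$ be smooth, monotone and not of grouping type at $f_0$. If $f_1\in\mathcal P$ and $\int z_{f_0}(u,f_1-f_0)\,d\mu=0$, then $T(f_1)=T(f_0)$.*

**Proof** Let $f_t=(1-t)f_0+tf_1$. Let $J$ be the set of $t\in[0,1]$ such that $T(f_t)=T(f_0)$ and $z_{f_t}=Mz_{f_0}$ for some matrix $M$. It is enough to check the last identity for upward directions, since it then says that $\phi_{f_t}-M\phi_{f_0}$ is constant in $y$. The set $J$ is closed and contains 0. We show that if $t_0\in J$ and $t_0<1$, then $J$ contains an interval $[t_0,t_0+\varepsilon)$. This implies $1\in J$.

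The matrix $M$ at $t_0$ is nonsingular, because the values of $z_{f_{t_0}}$ span $\mathbb R^p$. So (3.1) holds at $f_{t_0}$. Choose $k_1,\dots,k_p\in\mathcal V_0$, with compact support, such that the vectors $b_j=\int z_{f_0}(u,k_j)\,d\mu$ form a basis. By the implicit function theorem there is a curve
$$g_t=f_t+\sum\theta_j(t)k_j,\qquad T(g_t)=T(f_0),\qquad\theta(t_0)=0,$$
which is continuous on $[t_0,t_0+\varepsilon)$ and continuously differentiable for $t>t_0$.

For small $\varepsilon$ and $t>t_0$, the derivative $\dot g_t$ lies in $\mathcal V_{g_t}$, and (3.1) holds at $g_t$ by Remark 3.1. So Lemma 4.1 gives $\frac d{dt}z_{g_t}=M_tz_{g_t}$ on upward directions. Choose pairs $\omega_j$, with upward directions, for which $Z_t=[z_{g_t}(\omega_1),\dots,z_{g_t}(\omega_p)]$ is nonsingular at $t_0$, and hence nearby. Then $Z_t^{-1}z_{g_t}$ has zero derivative. It follows that $z_{g_t}=\tilde M_tz_{f_0}$ with $\tilde M_t$ nonsingular. Therefore
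$$0=\frac d{dt}T(g_t)=\tilde M_t\int z_{f_0}(u,\dot g_t)\,d\mu=\tilde M_t\sum\dot\theta_jb_j.$$
Hence $\theta\equiv0$ and $g_t=f_t$, as required. ∎

**Theorem 4.1** *Let $T$ be smooth, monotone and regression equivariant, and suppose that it is not of grouping type at some $f_0\in\mathcal P$. Then there is one function $\psi(u,r)$, nondecreasing in $r$, such that for every $f\in\mathcal P$ the value $T(f)$ is the unique solution $b$ of*
$$\mathrm E_f\big[x\,\psi(u,y-x^Tb)\big]=0. \tag{4.5}$$

**Proof** Let $b_0=T(f_0)$. By Theorem 3.1 we can write $\phi_{f_0}(u,y)=\psi(u,y-x^Tb_0)Ax$. The function $\psi$ is polynomially bounded and vanishes for $u\notin E_{f_0}$. For $u\in E_{f_0}$ it is non-constant and centred, so it takes both signs.

The left side of (4.5) is minus the gradient of a convex function $R(b)$, which is strictly convex because $f>0$ and $E_{f_0}$ is open and non-empty. Since $\psi$ takes both signs on $E_{f_0}$, the slope of $R$ along each ray from the origin is eventually positive. Hence (4.5) has a unique solution $b$.

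The conditional density of $y-x^T(b-b_0)$ satisfies the condition on $f_1$ in Lemma 4.2. Its value under $T$ is therefore $b_0$, and equivariance gives $T(f)=b$. ∎

## 5. Scale equivariance and the sensitivity of robust functionals

We can now prove the main result.

**Theorem 5.1** *In the framework of Section 2, with $d\ge2$, the following are equivalent.*

(1) *$T$ is smooth, monotone, regression and scale equivariant, and not of grouping type at some $f\in\mathcal P$.*

(2) *There are $q\ge1$ and continuous $w_\pm\ge0$ on $\bar U$ such that $T(f)$ is the unique solution of (1.2) for every $f\in\mathcal P$.*

**Proof** By Proposition 2.1, (2) implies (1). Assume (1), and take $\psi$, $f_0$ and $E=E_{f_0}$ from Theorem 4.1. Shift $f_0$ so that $T(f_0)=0$. Then $\int\psi f_0\,dy\equiv0$. Let $\nu_u$ be the locally finite measure $d\psi(u,\cdot)$. Its integrals against smooth functions of compact support are continuous in $u$, up to the boundary of $U$.

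For $c>0$, scale equivariance shows that $\mathrm E_f[x\psi(u,y)]$ and $\mathrm E_f[x\psi(u,cy)]$ vanish for the same densities $f$. Apply this to $f_0+tk$, where $k\in\mathcal V_0$ has compact support. The two resulting linear maps of $k$ have the same kernel, so the second is a matrix $M_c$ times the first. Localising in $u$ gives
$$\nu_u(cS)\,x=\nu_u(S)\,M_cx$$
for all bounded Borel sets $S$. So $x$ is an eigenvector of $M_c$ for every $u$ in the open set $E$, and hence $M_c=m(c)I$.

The function $m$ is positive and multiplicative. It is also nondecreasing, as is seen by taking for $S$ a large symmetric interval. Therefore $m(c)=c^{q-1}$ with $q\ge1$, and
$$\nu_u(cS)=c^{q-1}\nu_u(S). \tag{5.1}$$

If $q>1$, then (5.1) gives $\psi=w_+(u)r_+^{q-1}-w_-(u)r_-^{q-1}+a(u)$ with continuous $w_\pm\ge0$. Letting $c\to0$ in $\mathrm E_{f_0}[x\psi(u,cy)]=0$ gives $\int xa\,d\mu=0$. So $a$ can be removed from (4.5).

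If $q=1$, then (5.1) and local finiteness show that $\nu_u$ is a point mass at zero, of continuous size $w(u)$. Let $\pi(u)=1-F_0(u,0)$. By centring, $\psi$ equals $w_+=w(1-\pi)$ for $r>0$ and $-w_-=-w\pi$ for $r<0$.

In both cases (4.5) is the optimality condition for (1.2). ∎

The next result shows that the three sensitivity properties of $L_1$ regression described in Section 1 hold for every functional of this kind with bounded influence.

**Theorem 5.2** *Let $T$ satisfy condition (1) of Theorem 5.1, and suppose that $\phi_f$ is bounded for some $f$. Then $T$ is given by (1.2) with $q=1$. Moreover, we have the following.*

(1) *If $\tilde F(u,x^TT(f))=F(u,x^TT(f))$ for all $u$, then $T(\tilde f)=T(f)$.*

(2) *For every $K$ there are $f\in\mathcal P$ and $g\in C(\bar U)$ such that adding $g(u)$ to the response changes $T$ by more than $K\sup|g|$ in norm.*

(3) *Let $r_0=1/\sup_U\|x\|$. For every $\varepsilon>0$ there are jointly distributed pairs $(u,y)$ and $(\tilde u,y)$, with design $\mu$ and conditional densities $f,\tilde f\in\mathcal P$, such that*
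$$\|\tilde u-u\|\le\varepsilon,\qquad \mathrm Ey^2\le2,\qquad\|T(\tilde f)-T(f)\|\ge r_0.$$

**Proof** Theorem 5.1 and Proposition 2.1 give $q=1$. With $w=w_++w_-$, equation (2.3) becomes
$$\int x\,\big[w_+(u)-w(u)F(u,x^Tb)\big]\,d\mu=0, \tag{5.2}$$
which proves (1). For the other parts, fix $f_0$ with $T(f_0)=0$, a unit vector $e\in\mathbb R^d$, and a closed ball $B\subset U$, with centre $u_0$, on which $w>0$.

(2) Let $\sigma>0$ be continuous on $\bar U$, and let $f$ be the conditional density of $\sigma(u)y$ under $f_0$. Then $T(f)=0$ by (1). If $tg(u)$ is added to the response, then (5.2) shows that the derivative of $T$ at $t=0$ is
$$\Big(\int xx^Tv\,d\mu\Big)^{-1}\int xg\,v\,d\mu,\qquad v=w(u)f_0(u,0)/\sigma(u). \tag{5.3}$$
Take $1/\sigma=\delta+\chi$, where $\chi\ge0$ is continuous, non-zero, and supported in $B$ within distance $\varepsilon$ of $u_0$. Let $g$ be $e^T(u-u_0)$ truncated to $[-\varepsilon,\varepsilon]$. As $\delta\to0$, (5.3) tends to the coefficient vector of $e^T(u-u_0)$, which has norm at least 1. Since $\sup|g|\le\varepsilon$ and $\varepsilon$ is arbitrary, (2) follows.

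(3) The functions $w$ and $w\,e^Tu$ cannot both be constant in the direction $e$ on $B$. So there is a smooth $\theta$, supported inside $B$, with $a=\int wx\,\partial_e\theta\,du\ne0$. Put $\chi=\partial_e\theta/\rho$ and $\pi=1-F_0(u,0)$. Let $k_\pm$ be the normal densities with means $\pm1$ and variance $s^2\le1$. For small $|\eta|$ define
$$f^\eta=(\pi+\eta\chi)k_++(1-\pi-\eta\chi)k_-\in\mathcal P.$$

In each of the two mixture components, $y$ is independent of $u$. The corresponding densities of $u$ under $f^\eta$ and $f^{-\eta}$ are bounded below on $B$ and differ by $\pm2\eta\,\partial_e\theta$. So monotone rearrangement along lines parallel to $e$ takes one to the other and moves each point by $O(\eta)$. Fix $\eta>0$ so that this distance is at most $\varepsilon$.

As $s\to0$, the objective (1.2) for $f^\eta$ converges uniformly in $b$ to a convex function. By (5.2) for $f_0$, the limit equals a constant minus $\eta a^Tb$ on $\|b\|\le r_0$. By convexity it is at least this affine function everywhere. Comparing with $b=r_0a/\|a\|$ gives $a^TT(f^\eta)\ge r_0\|a\|-o(1)$. In the same way $a^TT(f^{-\eta})\le-r_0\|a\|+o(1)$. This proves (3) for small $s$. ∎

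**Remark 5.1** (1) The mechanisms in parts (2) and (3) are those identified by Shi and Lukas (2005) and Ellis (1998): an ill-conditioned set of points on the fitted plane, and a nearly non-unique minimum. The new point is that no other choice of functional in this class avoids them.

(2) Least squares has neither defect. For fixed $\mu$, its changes in parts (2) and (3) are $O(\sup|g|)$ and $O(\varepsilon)$, respectively.

## 6. Functionals of grouping type

It remains to see how much was lost by excluding grouping type.

**Theorem 6.1** *Let $\mu$ be uniform on the unit ball of $\mathbb R^d$. Let $T$ be smooth, monotone and of grouping type at $f$. Then there is $\ell\ne0$ such that $\ell^T\phi_f(u,\cdot)=0$ for all $u$ outside a set of probability at most*
$$Cp^6\left(\frac{2\log 2p}{d-1}\right)^{d/6},$$
*where $C$ is an absolute constant.*

We use Theorem 1.5 of Dadush et al. (2025): for $p\ge3$ and $l\ge2$, a simple real representable matroid of rank $p$ with no $U_{2,l}$ minor has at most $p^4l/4$ elements. In terms of vectors, it gives the following.

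**Proposition 6.1** *Among $n$ pairwise non-parallel vectors spanning $\mathbb R^p$, $p\ge3$, there are $p-2$ independent vectors and at least $4n/p^4-1$ others, such that any two of the latter complete the former to a basis.*

**Proof of Theorem 6.1** The field $\zeta$ of Lemma 3.1 is locally constant. Its level sets, which we call *groups*, are open and countable in number. By Lemma 3.1(1) and multilinearity, if groups $G_1,\dots,G_p$ have independent values of $\zeta$, then
$$\det[x_1,\dots,x_p]\ne0\qquad\text{for all }u_j\in\operatorname{conv}G_j. \tag{6.1}$$
Let $\eta$ be the infimum over $\ell\ne0$ of $\mu\{u\in E:\ell^T\zeta\ne0\}$, and put $m_*=(2\log 2p/(d-1))^{d/2}$. It suffices to prove $\eta\le Cp^6m_*^{1/3}$, and we may assume $m_*<1$. The constant $C$ may change from line to line.

(i) *Large groups.* Let $K$ be the closed convex cone generated by a group $G$, let $K^\circ$ be its polar, and let $g$ be standard normal in $\mathbb R^d$. Put
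$$W=\mathrm E\sup_{u\in K\cap U}g^Tu=\mathrm E\operatorname{dist}(g,K^\circ).$$
Gaussian concentration gives $\Pr(g\in K^\circ)\le e^{-W^2/2}$. Urysohn's inequality gives $\mu(K)^{1/d}\le W/\mathrm E\|g\|\le W/\sqrt{d-1}$ (see Artstein-Avidan et al. (2015) for both). So if $\mu(G)>m_*$, then $\Pr(g\in K^\circ)<1/(2p)$. Hence $g^Tu$ takes both signs on $G$ with probability greater than $1-1/p$.

For any $p$ such groups there is therefore a hyperplane meeting all their convex hulls. By (6.1), the values of $\zeta$ on these large groups do not span $\mathbb R^p$. So $\eta$ is at most the total probability of the other groups.

(ii) *Small groups.* Fix $m\le m_*$, and let $N\ge1$ be the number of groups with probability in $(m/2,m]$. We show that
$$\min\{\eta,Nm\}\le Cp^6m^{1/3}. \tag{6.2}$$
Together with (i), summation over $m=2^{-j}m_*$ then proves the theorem.

For orthonormal $\nu,\nu'\in\mathbb R^p$ we have
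$$\mu\{|\nu^Tx|\le t\}\le Cpt,\qquad\mu\{|\nu^Tx|\le t,\ |\nu'^Tx|\le t'\}\le Cptt'. \tag{6.3}$$
Indeed, the one- and two-dimensional marginals of $\mu$ have densities at most $Cp$. Also, if a unit vector $\nu$ has $|\nu^Tx|\le1/4$ somewhere on $U$, then its last $d$ coordinates have norm at least $1/2$. This proves (6.3) for $t,t'\le1/8$, and the other cases follow.

Put $r=m^{2/3}$. Call a unit vector $\nu$ *thin* for one of the $N$ groups $G$ if $|\nu^Tx|\le r$ on $G$. If two thin vectors make an angle $\alpha$, then (6.3) gives $m\sin\alpha\le Cpr^2$, i.e. $\sin\alpha\le Cpm^{1/3}$. Consequently all $u\in U$ with $\nu^Tx=0$ for some thin $\nu$ lie in one slab $S_G$, with $\mu(S_G)\le Cp^2m^{1/3}$. We take $S_G$ empty if there is no thin vector.

Let $X$ be the set of points lying in more than $N/(2p^4)$ of these slabs. Then $\mu(X)\le Cp^6m^{1/3}$. So (6.2) holds unless $\mu(X)<\min\{\eta,Nm/4\}$, which we now assume.

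At least $N/2$ of the groups then have a point outside $X$, and we choose one from each. Since $\mu(X)<\eta$, we can add at most $p$ points of $E\setminus X$ so that the values of $\zeta$ span $\mathbb R^p$. At least $N/4$ of these unit vectors are pairwise non-parallel. Proposition 6.1 provides points $u_1,\dots,u_{p-2}$ and at least $N/p^4-1$ others. Since $u_1\notin X$, at least $N/(2p^4)-p-1$ of the others represent groups $G$ with $u_1\notin S_G$.

Let $\Pi$ be the orthogonal projection onto the plane orthogonal to $x_1,\dots,x_{p-2}$. For such a group $G$, no unit vector in this plane is thin. Since $\|x\|\le\sqrt2$, the lines $\mathbb R\Pi x$, $u\in\operatorname{conv}G$, fill an angle of at least $r/\sqrt2$. By (6.1), these sets of lines are disjoint for different groups. Hence
$$N/(2p^4)-p-1\le C/r,$$
which gives $Nm\le Cp^5m^{1/3}$ and proves (6.2). ∎

## 7. Examples

**Example 7.1** *Averaging regression quantiles.* Let $T$ be the mean of the lower and upper regression quartiles. Each quartile is covered by Proposition 2.1. For each of them, and hence for $T$, we have $\int z_f(u,-x^Ta\,\partial_yf)\,d\mu=a$ for all $a$, so $\phi_f$ has nonsingular covariance. Thus $T$ is smooth and equivariant. For independent normal errors, $\phi_f$ has the form (3.1) with two jumps in $\psi$. So $T$ is not of grouping type there, and it is not of the form (1.2). By Theorem 5.1 it is not monotone, although both quartiles are, and so is its location version.

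**Example 7.2** *One predictor.* Let $U=(0,1)$ and define $T$ by
$$\mathrm E\big[(1,u^2)^T\operatorname{sign}(y-x^Tb)\big]=0.$$
After the intercept is eliminated by the first equation, the second expression is strictly decreasing in the slope and has limits of opposite signs. So $T$ is well defined, and the Jacobian is nonsingular. Every function $x^T\Delta$ has the same sign on $U$ as some combination of $1$ and $u^2$. Hence the proof of Proposition 2.1 shows that $T$ is smooth and monotone. It is equivariant and has bounded influence, but neither alternative of Theorem 3.1 holds. So the condition $d\ge2$ is needed.

**Example 7.3** *Failure of smoothness.* Let $T(f)$ be the least squares fit to the conditional median of $y$ given $u$. This functional is equivariant and monotone, and it has a bounded influence function of the form (3.1), but it is not of the form (1.2). It violates (2.1B), because the left side contains a term proportional to $\chi(u)$. So that condition cannot simply be omitted. At a sample with distinct predictor values, this functional reduces to ordinary least squares.

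**Example 7.4** *Wald's method.* Let $\chi_1,\dots,\chi_p\ge0$ be continuous and non-zero, supported in balls in $U$ that have no common transversal hyperplane. Define $T$ by $\mathrm E[\chi_j(u)(y-x^Tb)]=0$, $j=1,\dots,p$. It is smooth, equivariant and of grouping type at every $f$. It is also monotone. For if $\Delta\ne0$, then $x^T\Delta$ has a strict sign on one of the balls, and a reversal would violate the corresponding equation. So the exception for grouping type is needed.
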